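# Gini estimation under random growth: the optimal rate with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When wealth has a Pareto tail with exponent $\alpha\in(1,2)$, the sample Gini index converges at the slow rate $n^{-(1-1/\alpha)}$. Maximum likelihood reaches $n^{-1/2}$, but it needs a correct parametric family. We ask what can be achieved from $n$ independent observations if one knows only the mechanism behind the fat tail. Wealth is stationary under $X\mapsto AX+B$, and the joint law of the nonnegative shocks is unknown, apart from the bounds $A\le K$, $B\le M$, $\mathbb EA\le\rho<1$, $\mathbb EB\ge1$ and $\mathbb EA^\alpha\le1$.

For $\rho\ge K^{1-\alpha}$ and $M$ large enough, we prove that the minimax error for the Gini index is
$$n^{-1/2}\exp\Big\{\big(1-\tfrac\alpha2+o(1)\big)\sqrt{\log K\,\log n}\Big\}.$$
Infinite variance therefore costs no power of $n$, and yet the parametric rate is unattainable. The optimal estimator does not use $\alpha$, and it comes with confidence intervals valid at every sample size. The loss factor remains $\exp(\Theta(\sqrt{\log n}))$ when bounded shocks depend on a fixed number of hidden Markov types, under analogous moment bounds. It disappears if bounded growth is exactly proportional above a known threshold: the rate is then $n^{-1/2}$, even with top-coded data.

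## 1. Introduction

Wealth data often have a finite mean and an infinite variance, and this makes inequality hard to measure. Fontanari, Taleb and Cirillo [1] showed that, with a tail exponent $\alpha\in(1,2)$, the usual nonparametric Gini estimator $G^{NP}$ has a right-skewed stable limit. For Pareto tails its error is of order $n^{-(1-1/\alpha)}$, which is $n^{-1/11}$ in their example $\alpha=1.1$. They recommend maximum likelihood, while acknowledging the risk of misspecification. One is left choosing between an estimator that barely converges and one that may converge to the wrong number.

Our aim is to find out how much of the speed of maximum likelihood survives without a parametric family.

Some structure is needed. Beare and Kaji [2] prove that no regular root-$n$ estimator of the Gini index exists under infinite variance in the unrestricted model. A bound on the moment of order $\alpha$ leaves the rate for the mean at $n^{-(1-1/\alpha)}$ [3, 4]. Extreme value estimators of the mean and of the Gini index [5, 6] fit a Pareto tail to the $k$ largest observations and have errors of order $n^{-1/2}(n/k)^{1/\alpha-1/2}$. They require second-order regular variation, and their bias typically forces $n/k$ to be a power of $n$.

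The structure we use is the standard economic explanation of fat tails, random growth [7, 8, 9, 10]. In each period wealth is multiplied by a factor $A$, and an income $B$ is added. In equilibrium
$$X\overset d=AX+B,\qquad (A,B)\text{ independent of }X. \tag{1}$$
We observe one cross-section $X_1,\dots,X_n$ of i.i.d. copies of $X$, and we never observe the shocks. Their law is an infinite-dimensional unknown. It may be discrete, $A$ and $B$ may be dependent, and $A=0$ may occur, representing death and replacement. The resulting tail need not even be regularly varying.

Suppose that the shocks are bounded, with $A\le K$, that $\mathbb EA$ is bounded away from one, and that the tail exponent is at least $\alpha$. We construct an estimator whose error is at most
$$n^{-1/2}\exp\Big\{\big(1-\tfrac\alpha2+o(1)\big)\sqrt{\log K\,\log n}\Big\}. \tag{2}$$
We also prove that no estimator improves on (2), including the constant in the exponent, provided the bounds on the shocks are not too tight (Theorem 4). Table 1 places this result between the two options of [1].

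**Table 1.** Error in the estimation of the Gini index, for $\alpha\in(1,2)$.

| Setting | Order of the error | Source |
|---|---|---|
| Pareto tail, sample Gini | $n^{-(1-1/\alpha)}$ | [1] |
| Random growth, bounded i.i.d. shocks | Equation (2) | Theorems 3 and 4 |
| Random growth, bounded shocks, finitely many hidden types | $n^{-1/2}e^{\Theta(\sqrt{\log n})}$ | Theorem 5 |
| Bounded, exactly proportional growth above a threshold | $n^{-1/2}$ | Theorem 6 |
| Exact Pareto law, maximum likelihood | $n^{-1/2}$ | [1] |

Related statistical work estimates the tail exponent of a parametric GARCH model from a trajectory [13], or recovers the input of a queue or of a generalized Ornstein–Uhlenbeck process from its stationary law [14, 15]. To our knowledge, neither the rate (2) nor the failure of the parametric rate under bounded shocks has been established before.

Several of our tools have known ancestors. The role of the complex roots of $\mathbb EA^z=1$ in the tail of (1) is described in [16]. Fitting a map that nearly fixes the data is the collage method of [17]. Removing the terms of an expansion one at a time is Richardson extrapolation, and unknown annihilating filters appear in signal recovery [18]. The lower bound uses Le Cam's two-point method [19]. The new work lies in a sharp bound for a growing number of extrapolation steps, and in the construction of two economies that attain it.

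Section 2 contains the estimator and the optimal rate. Section 3 treats exactly proportional growth, Section 4 returns to Paretian data, Section 5 gives confidence intervals, and Section 6 concludes. The longer proofs are in a Technical Appendix.

## 2. The optimal rate under random growth

Let $F$ be a c.d.f. on $[0,\infty)$ with mean $\mu$, and put $\bar F=1-F$. For independent $X',X''\sim F$, the Gini index is
$$g=\frac{\mathbb E|X'-X''|}{2\mu}=1-\frac\xi\mu,\qquad \xi=\mathbb E\min(X',X'')=\int_0^\infty\bar F^2 .$$

Fat tails do no harm to the numerator $\xi$. Let $F_n$ be the empirical c.d.f. and $\hat\xi=\int_0^\infty\bar F_n^2$. Expanding the square gives
$$\mathbb E|\hat\xi-\xi|\le \frac2{\sqrt n}\int_0^\infty\bar F^{3/2}+\frac\mu n\le\frac{3\mu}{\sqrt n}. \tag{3}$$
Moreover, since $\xi\le\mu$, any numbers $\xi'$ and $\mu'\ge1$ satisfy
$$|(1-\xi'/\mu')-g|\le|\xi'-\xi|+|\mu'-\mu|. \tag{4}$$
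The difficulty is thus concentrated in the mean.

### 2.1 A short reminder on Kesten's recursion

Fix $K>1$, $M\ge1$ and $\rho\in(0,1)$. Let $\mathcal N$ be the set of laws $\nu$ of $(A,B)$ such that
$$0\le A\le K,\qquad 0\le B\le M,\qquad \mathbb EA\le\rho,\qquad \mathbb EB\ge1 . \tag{5}$$
The last condition fixes the monetary unit. Take i.i.d. pairs $(A_j,B_j)\sim\nu$, and set $\Pi_0=1$ and $\Pi_j=A_1\cdots A_j$. The unique solution $F_\nu$ of (1) is the law of
$$X=\sum_{j\ge1}\Pi_{j-1}B_j, \tag{6}$$
and its mean is $\mu_\nu=\mathbb EB/(1-\mathbb EA)\in[1,M/(1-\rho)]$.

If $\mathbb EA^\alpha=1$ and $\log A$ is non-arithmetic given $A>0$, then $x^\alpha\bar F_\nu(x)$ has a finite positive limit [11, 12]. For $\alpha\in(1,2)$ we therefore express "tail exponent at least $\alpha$" through the class
$$\mathcal N_\alpha=\{\nu\in\mathcal N:\ \mathbb EA^\alpha\le1\}.$$
For $1<s<\alpha$, Hölder's inequality gives $\mathbb EA^s\le\rho^{(\alpha-s)/(\alpha-1)}<1$. Minkowski's inequality in (6) then bounds $\mathbb EX^s$, so that
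$$\bar F_\nu(x)\le C_s\,x^{-s}\quad\text{uniformly over }\mathcal N_\alpha. \tag{7}$$

### 2.2 The estimator and its optimality

Write $T_\nu F$ for the law of $AX+B$, where $X\sim F$ and $(A,B)\sim\nu$ are independent. We compare distributions through the metric
$$D(F,F')=\sup_{x\ge0}\big|\bar F(x)^{1/2}-\bar F'(x)^{1/2}\big| .$$

**Lemma 1.** *For all $F,F',\nu$ and $\epsilon>0$,*
$$D(T_\nu F,T_\nu F')\le D(F,F'),\qquad P\big(D(F_n,F)>\epsilon\big)\le2ne^{-n\epsilon^2}.$$

The statistician needs only crude bounds on the shocks. Let $\mathcal N'\supseteq\mathcal N$ be defined as in (5), with any fixed $K'\ge K$, $M'\ge M$ and $\rho'\in[\rho,1)$. We look for shocks under which the sample is nearly stationary. Choose, measurably, $\hat\nu\in\mathcal N'$ minimizing $D(F_n,T_\nu F_n)$ to within $1/n$, and set
$$G^{RG}=\big(1-\hat\xi/\mu_{\hat\nu}\big)_+ .$$

Many shock laws share the same stationary distribution, so $\hat\nu$ need not converge to $\nu$. The next theorem shows that the mean implied by $\hat\nu$ is accurate all the same.

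**Theorem 2.** *Let $\alpha\in(1,2)$. Uniformly over $\nu\in\mathcal N_\alpha$ and $\nu'\in\mathcal N'$ with $D(F_\nu,T_{\nu'}F_\nu)\le\epsilon$, as $\epsilon\to0$,*
$$|\mu_\nu-\mu_{\nu'}|\le\epsilon\exp\Big\{\big(1-\tfrac\alpha2+o(1)\big)\sqrt{2\log K\,\log(1/\epsilon)}\Big\}.$$

**Theorem 3.** *For every $\alpha\in(1,2)$,*
$$\sup_{\nu\in\mathcal N_\alpha}\mathbb E|G^{RG}-g|\le n^{-1/2}\exp\Big\{\big(1-\tfrac\alpha2+o(1)\big)\sqrt{\log K\,\log n}\Big\}.$$

*Proof.* Let $F=F_\nu$ and $\epsilon=\sqrt{2\log n/n}$. By Lemma 1, $D(F_n,F)\le\epsilon$ with probability at least $1-2/n$. On this event $D(F_n,T_\nu F_n)\le2\epsilon$, because $T_\nu F=F$. Hence
$$D(F,T_{\hat\nu}F)\le2\epsilon+D(F_n,T_{\hat\nu}F_n)\le4\epsilon+1/n .$$
Apply Theorem 2, (3) and (4). The factor $\sqrt{\log n}$ is absorbed by the $o(1)$. Outside the event the error is at most one. ∎

The rate involves the true $\alpha$ and $K$, although the estimator uses only $K'$, $M'$ and $\rho'$. Our main result is that this rate is the best possible.

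**Theorem 4.** *Let $\alpha\in(1,2)$, $\rho\ge K^{1-\alpha}$ and $M\ge3K(K+1)/(K-1)$. Let*
$$\mathcal R_n=\inf_{G}\sup_{\nu\in\mathcal N_\alpha}\mathbb E|G-g|,$$
*where the infimum is over all estimators based on $X_1,\dots,X_n$. Then*
$$\lim_{n\to\infty}\frac{\log(\sqrt n\,\mathcal R_n)}{\sqrt{\log n}}=\Big(1-\frac\alpha2\Big)\sqrt{\log K}.$$

The condition on $\rho$ is necessary for the exponent $\alpha$ to occur in the class, since $\mathbb EA^\alpha\le K^{\alpha-1}\rho$. Lemma 1 and Theorems 2 and 4 are proved in the Appendix.

The following heuristic explains the formula. Additive income creates layers in the tail, of relative sizes $1,x^{-1},x^{-2},\dots$. Learning one layer takes a range of wealth whose endpoints have ratio $K$. The data below $K^m$ thus reveal $m$ layers, and they leave an uncertainty of about $K^{-m^2/2}$. The sampling noise from this range is $n^{-1/2}K^{m(1-\alpha/2)}$. The two balance when $m\approx\sqrt{\log n/\log K}$.

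### 2.3 Persistent shocks

Economic models often let returns and incomes depend on a persistent, unobserved type [9, 10]. Fix $d\ge1$ and $L\ge1$. Consider time-homogeneous sequences in which the law of $(J_j,A_j,B_j)$, given the preceding terms, depends only on $J_{j-1}\in\{1,\dots,d\}$. The law of $J_0$ is arbitrary. Stationary wealth again has the form (6), with $j$ counting periods backwards.

Write $\mathbb E_i$ for expectation given $J_0=i$. Let $\mathcal P$ be the set of laws of (6) with mean at least one, $0\le A_j\le K$, $0\le B_j\le M$, and $\mathbb E_i\Pi_j\le L\rho^j$ for all $i,j$. Let $\mathcal P_\alpha$ be the subset for which also $\mathbb E_i\Pi_j^\alpha\le L$.

**Theorem 5.** *Let $\hat\mu$ be the mean of a law in $\mathcal P$ minimizing $D(F_n,\cdot)$ to within $1/n$. For every $\alpha\in(1,2)$,*
$$\sup_{F\in\mathcal P_\alpha}\mathbb E\big|(1-\hat\xi/\hat\mu)_+-g\big|\le n^{-1/2}\exp\Big\{\big(1-\tfrac\alpha2+o(1)\big)\sqrt{2d\log K\,\log n}\Big\}.$$
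*Under the assumptions of Theorem 4, the minimax error over $\mathcal P_\alpha$ is therefore $n^{-1/2}\exp(\Theta(\sqrt{\log n}))$.*

The proof is in the Appendix. We do not determine the sharp constant for $d\ge2$.

## 3. Proportional growth and the parametric rate

The loss in Theorem 4 comes from the income that the rich receive on top of their returns. Without it, the parametric rate is attainable.

Let $\mathcal G$ be the set of laws on $[0,\infty)$, with mean at least one, for which there is a variable $A\in[0,K]$, independent of $X$, with $\mathbb EA\le\rho$ and
$$P(X>x)=P(AX>x)\qquad\text{for all }x\ge M. \tag{8}$$
This is Gibrat's law above a threshold, with unrestricted dynamics below it. It covers Champernowne's reflecting barrier $X\overset d=\max(AX,B)$ with $B\le M$. It also covers (1) for $\nu\in\mathcal N$ with $AB=0$.

**Theorem 6.** *For all $F,F'\in\mathcal G$,*
$$\int_0^\infty|F-F'|\le\Big(\frac{1+\rho}{1-\rho}\Big)^2\int_0^{KM}|F-F'| . \tag{9}$$
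*Let $G^{PG}$ be the Gini index of a law $\hat F\in\mathcal G$ minimizing $\int_0^{KM}|F_n-\hat F|$ to within $n^{-1/2}$. Then*
$$\sup_{F\in\mathcal G}\mathbb E|G^{PG}-g|\le3\Big(\frac{1+\rho}{1-\rho}\Big)^2\frac{KM+1}{\sqrt n}.$$

*Proof.* Form the products $\Pi_j$ from i.i.d. copies of $A$, and let $\tau=\inf\{j:\Pi_j>1\}$. By (8), $\bar F(x/\Pi_{j\wedge\tau})$ is a bounded martingale for $x\ge M$. Since $\Pi_j\to0$ a.s., we get $\bar F=H\bar F$ on $[M,\infty)$, where
$$Hv(x)=\mathbb E[v(x/\Pi_\tau);\tau<\infty].$$
Here $1<\Pi_\tau\le K$. Also $\mathbb E[\Pi_\tau;\tau<\infty]\le\rho$, because $\rho^{-j}\Pi_j$ is a supermartingale. So $H$ has norm at most $\rho$ on $L^1(0,y)$ for every $y\le\infty$. In particular $\int_0^y\bar F\le M+\rho\int_0^y\bar F$ for finite $y$, and $\bar F$ is integrable.

Let $H'$ be the operator associated with $F'$. The two operators commute, so $(I-H)(I-H')(\bar F-\bar F')$ vanishes on $[KM,\infty)$. Its $L^1$ norm is therefore at most $(1+\rho)^2\int_0^{KM}|F-F'|$. It is also at least $(1-\rho)^2\int_0^\infty|F-F'|$. This proves (9).

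Finally, $\mathbb E|F_n(x)-F(x)|\le1/(2\sqrt n)$ gives $\mathbb E\int_0^{KM}|\hat F-F|\le(KM+1)/\sqrt n$. By (4), the two Gini indices differ by at most $3\int_0^\infty|\hat F-F|$. ∎

The estimator $G^{PG}$ uses only the top-coded values $\min(X_i,KM)$, so the largest fortunes need not be recorded.

## 4. An illustration with Paretian data

Consider the Pareto law $\bar F(x)=(x/x_0)^{-\alpha}$, $x\ge x_0$, with $\alpha\in(1,2)$.

**Corollary 1.** *Let $\rho\ge K^{1-\alpha}$ and $K/(K-1)\le x_0\le M/K$. The bounds of Theorems 3 and 6 hold for Pareto data. In particular, $(G^{RG}-g)/(G^{NP}-g)$ and $(G^{PG}-g)/(G^{NP}-g)$ tend to zero in probability.*

*Proof.* Put $p=K^{-\alpha}$. With probability $p$, let $(A,B)=(K,0)$. Otherwise let $A=0$, and draw $B$ from the Pareto law conditioned on $[x_0,Kx_0]$. This shock law belongs to $\mathcal N_\alpha$, satisfies $AB=0$, and leaves the Pareto law invariant. The last claim follows because $n^{1-1/\alpha}(G^{NP}-g)$ has a continuous limit law [1, 2]. ∎

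Now change only the wealth of newcomers, taking $B=x_0$ when $A=0$. Then $X=x_0K^N$ with $P(N\ge j)=p^j$, and both theorems still apply. Summing geometric series gives
$$g=\frac{p(K-1)}{1-p^2K}.$$
The Pareto maximum likelihood estimate $\hat\alpha$, however, converges to $(1-p)/(p\log K)$. For $K=2$ and $\alpha=1.1$, the true index is about $0.826$, while the parametric estimator $1/(2\hat\alpha-1)$ converges to about $0.435$.

## 5. Finite-sample confidence intervals

Lemma 1 holds for every $n$, so it yields inference without a limit theorem. Fix $q\in(0,1)$, let $\epsilon_n=\sqrt{\log(2n/q)/n}$, and let $\bar X_n$ be the sample mean. Consider all pairs $(\nu',\xi')$ with
$$\nu'\in\mathcal N',\qquad D(F_n,T_{\nu'}F_n)\le2\epsilon_n,\qquad|\xi'-\hat\xi|\le2\epsilon_n(\bar X_n+\mu_{\nu'}). \tag{10}$$
Let $I_n$ be the smallest closed interval containing those values $1-\xi'/\mu_{\nu'}$ that lie in $[0,1]$.

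The first two conditions in (10) are linear inequalities in $\nu'$, and $\mu_{\nu'}$ is a ratio of affine functions of $\nu'$. The range of admissible means is thus given by two infinite-dimensional linear-fractional programs.

**Corollary 2.** *For every $n$ and every $\nu\in\mathcal N$, $P(g\in I_n)\ge1-q$. For every $\alpha\in(1,2)$, the expected length of $I_n$ is at most (2), uniformly over $\mathcal N_\alpha$. Under the assumptions of Theorem 4, and for $q<1/4$, every interval with coverage $1-q$ over $\mathcal N_\alpha$ has worst-case expected length at least (2).*

*Proof.* With probability at least $1-q$ we have $D(F_n,F)\le\epsilon_n$, and hence $\sup|F_n-F|\le2\epsilon_n$. The true pair $(\nu,\xi)$ then satisfies (10).

Any $\nu'$ in (10) has $D(F,T_{\nu'}F)\le2\epsilon_n+2D(F_n,F)$, so the length is bounded as in the proof of Theorem 3.

The proof of Theorem 4 gives two laws whose Gini indices differ by at least (2), and whose sample distributions are within total variation distance $1/2$. Under either law, a valid interval contains both indices with probability at least $1/2-2q$. ∎

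## 6. Conclusions

The slow convergence found in [1] can be avoided without choosing a parametric family. If the fat tail comes from stationary random growth with bounded shocks, one cross-section determines the Gini index to within $n^{-1/2+o(1)}$, for every tail exponent in $(1,2)$. Exactly proportional growth at the top gives the full parametric rate. Additive income, although negligible relative to a large fortune, imposes a worst-case loss that exceeds every power of $\log n$, and Theorem 4 identifies it.

These conclusions rest on stationarity and on a priori bounds for the shocks. We have not optimized the terms hidden in the $o(1)$, and they may matter at realistic sample sizes. The sharp constant with hidden types remains open, as does the optimal rate when $A$ and $B$ are known to be independent.

## Technical Appendix

Throughout, $C$ denotes a constant that may change from line to line. It depends only on the fixed parameters, and not on $m$, $n$, $\epsilon$ or the laws considered.

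### Proof of Lemma 1

For fixed $(a,b,x)$, the probability $P(aX+b>x)$ either does not depend on $F$, or equals $\bar F((x-b)/a)$ at a nonnegative argument. The square root of the survival function of $T_\nu F$ is the $L^2(\nu)$ norm of the square root of this probability. The triangle inequality in $L^2(\nu)$ gives the first claim.

For the second, the quantile transform reduces the problem to uniform order statistics $U_{(i)}$. If $D(F_n,F)>\epsilon$, then for some $i$
$$\sqrt{U_{(i)}}<\sqrt{i/n}-\epsilon\qquad\text{or}\qquad\sqrt{U_{(i)}}>\sqrt{(i-1)/n}+\epsilon .$$
These are $2n$ binomial tail events. The Kullback–Leibler divergence between Bernoulli laws with parameters $u$ and $v$ is at least $(\sqrt u-\sqrt v)^2$. By Chernoff's bound, each event has probability at most $e^{-n\epsilon^2}$. ∎

### An extrapolation lemma

All functions in this subsection are continuous on $[0,\infty)$. We identify a finite signed measure $V$ on $(0,\infty)$, with bounded support, with the operator
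$$Vv(t)=\int v(at)\,V(da),$$
and we write $|V|$ for its total variation. These operators commute.

Fix $1<\lambda\le\Lambda\le c$, and put $\Theta=\lambda\Lambda$. We say that $r$ is *driven by* $w$ if there are measures $V_k$ on $(0,c]$, with $|V_k|\le c^{k+1}$, such that for every $j\ge1$
$$r=\pi_j+\sum_{k=0}^{j-1}t^kV_kw+R_j,\qquad |R_j(t)|\le c^{j+1}t^j, \tag{11}$$
where $\pi_j$ is a polynomial of degree less than $j$. We allow $r$ and $w$ to be vectors. The $V_k$ are then matrices of measures, and we use the maximum norm and the maximum row sum.

Given a scalar measure $S$ on $[\lambda,\Lambda]$ with $|S|\le c$, define
$$S_k(da)=a^{-k}S(da),\qquad U_kv(t)=\lambda^{-k}v(\lambda t),\qquad E_k=(I-S_k)(I-U_k),$$
$$P_m=(I-S)E_1\cdots E_{m-1}.$$
The measure $P_m$ is supported in $[1,\infty)$. Its total variation is at most $(1+c)\prod_{k\ge1}(1+c\lambda^{-k})^2$, which does not depend on $m$. Let $p_m$ be its total mass.

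**Lemma 7.** *Suppose that $(I-S)w$ is driven by $w$, with $V_0=0$ and all $V_k$ supported in $(0,\Lambda]$. Then every $r$ driven by $w$ satisfies*
$$|P_mr(t)-p_mr(0)|\le C^m\Theta^{m^2/2}t^m\qquad(m\ge1,\ t>0),$$
*where $C$ depends only on $\lambda$ and $c$.*

*Proof.* Let $\|v\|_j=\sup_{t>0}t^{-j}|v(t)|$ and $Q_j=E_0\cdots E_{j-1}=(I-U_0)P_j$. The definitions give
$$E_i(t^kv)=t^kE_{i-k}v\quad(i\ge k),\qquad(I-U_k)t^k=0,$$
$$\|E_iv\|_j\le4c\,\Theta^{j-i}\|v\|_j\quad(i\le j). \tag{12}$$

Apply $(I-U_0)E_1\cdots E_{j-1}$ to the expansion (11) of $(I-S)w$. The left side becomes $Q_jw$, and the polynomial is annihilated. For $1\le k<j$, the $k$-th term becomes
$$(I-U_0)E_1\cdots E_{k-1}\big(t^kV_kQ_{j-k}w\big).$$
Its norm $\|\cdot\|_j$ is at most
$$2\lambda^j\,(4c)^{k-1}\Theta^{(j-1)+\dots+(j-k+1)}\,c^{k+1}\Lambda^{j-k}\,\|Q_{j-k}w\|_{j-k}.$$
The remainder contributes at most $2\lambda^j(4c)^{j-1}\Theta^{j(j-1)/2}c^{j+1}$.

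Set $q_j=\Theta^{-j(j+1)/2}\|Q_jw\|_j$. Since $\lambda^j\Lambda^{j-k}\le\Theta^j$, we obtain
$$q_j\le(4c^2)^j+\sum_{k=1}^{j-1}(4c^2)^kq_{j-k}.$$
By induction, $q_j\le(8c^2)^j$ for $j\ge1$.

Now apply $Q_m$ to the expansion of $r$ with $j=m$. For $0\le k<m$, the $k$-th term becomes $E_0\cdots E_{k-1}(t^kV_kQ_{m-k}w)$. Its norm $\|\cdot\|_m$ is at most
$$(4c)^k\,c^{k+1}c^{m-k}\,(8c^2)^{m-k}\,\Theta^{m(m+1)/2}.$$
The remainder contributes at most $(4c)^mc^{m+1}\Theta^{m(m+1)/2}$. Hence $\|Q_mr\|_m\le C^m\Theta^{m^2/2}$. By telescoping and continuity at zero,
$$P_mr(t)-p_mr(0)=-\sum_{i\ge1}Q_mr(\lambda^{-i}t),$$
and the claim follows. ∎

### Proof of Theorem 2

Fix $\lambda>1$ and $s\in(1,\alpha)$. Let $\Lambda=\lambda K$ and $F=F_\nu$.

**Step 1: stopping the recursion.** Define
$$\tau=\inf\{j:\Pi_j>\lambda\},\qquad A_*=\Pi_\tau1_{\{\tau<\infty\}},\qquad B_*=\sum_{j\le\tau}\Pi_{j-1}B_j .$$
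Splitting (6) at $\tau$ shows that $F$ also solves (1) with the shocks $(A_*,B_*)$. We have $A_*\in\{0\}\cup(\lambda,\Lambda]$. As $\rho^{-j}\Pi_j$ is a supermartingale, $\mathbb EA_*\le\rho$.

We bound the moments of $B_*$ by Khas'minskii's argument. The variable $Y_j=\Pi_{j-1}1_{\{\tau\ge j\}}$ is at most $\lambda$, and it is determined by the first $j-1$ shocks. Given those shocks, $\sum_{i\ge j}Y_i$ has expectation at most $\lambda/(1-\rho)$. Conditioning successively,
$$\mathbb EB_*^k\le M^kk!\sum_{j_1\le\dots\le j_k}\mathbb E[Y_{j_1}\cdots Y_{j_k}]\le k!\Big(\frac{\lambda M}{1-\rho}\Big)^k. \tag{13}$$

**Step 2: transforms.** Call
$$w(t)=\int_0^\infty e^{-tx}\bar F(x)\,dx=\frac{1-\mathbb Ee^{-tX}}t$$
the transform of $F$. It satisfies $0\le w\le w(0)=\mu_\nu\le C$. If $(\tilde A,\tilde B)$ is independent of $X$, the transform of the law of $\tilde AX+\tilde B$ is
$$\mathbb E\,\frac{1-e^{-t\tilde B}}t+\mathbb E\big[\tilde Ae^{-t\tilde B}w(\tilde At)\big]. \tag{14}$$
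For $z\ge0$ we have $|e^{-z}-\sum_{k<j}(-z)^k/k!|\le z^j/j!$. Hence, if $\tilde A\le C$ and $\mathbb E\tilde B^k\le k!\,C^k$, the function (14) is driven by $w$ for a suitable $c$, with
$$V_kv(t)=\frac{(-1)^k}{k!}\,\mathbb E\big[\tilde A\tilde B^kv(\tilde At)\big].$$

For the shocks $(A_*,B_*)$, the function (14) is $w$ itself. The hypothesis of Lemma 7 therefore holds with $Sv(t)=\mathbb E[A_*v(A_*t)]$. The mass of $S_k$ lies in $[0,\rho\lambda^{-k}]$, so
$$p_m\ge(1-\rho)\prod_{k\ge1}(1-\lambda^{-k})^2>0 .$$

**Step 3: the residual.** Let $r$ be the transform of $F$ minus the transform of $T_{\nu'}F$. By (14), $r$ is driven by $w$. Thus the filter $P_m$, which was built from $\nu$ alone, applies to $r$ whatever $\nu'$ is. Furthermore,
$$r(0)=(1-\mathbb E_{\nu'}A)(\mu_\nu-\mu_{\nu'}).$$

The survival functions of $F$ and $T_{\nu'}F$ differ by at most $2\epsilon\bar F^{1/2}+\epsilon^2$. By (7),
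$$|r(t)|\le C\epsilon t^{s/2-1}+\epsilon^2/t .$$
This bound decreases in $t$. It therefore holds for $P_mr$ as well, up to a constant independent of $m$. Lemma 7 gives
$$|\mu_\nu-\mu_{\nu'}|\le C\big(\epsilon t^{s/2-1}+\epsilon^2/t\big)+C^m\Theta^{m^2/2}t^m. \tag{15}$$

Take $t=\Theta^{-m}$, where $m$ is the least positive integer with $C^m\Theta^{-m^2/2}\le\epsilon$. Then
$$\log(1/t)=\sqrt{2\log\Theta\,\log(1/\epsilon)}+O(1).$$
For small $\epsilon$, the right side of (15) is at most $C\epsilon t^{s/2-1}$. Since $\Theta=\lambda^2K$, taking $\lambda$ arbitrarily close to $1$ and $s$ arbitrarily close to $\alpha$ completes the proof. ∎

### Proof of Theorem 4

Theorem 3 gives the upper bound. For the lower bound we perturb the shocks of a nearly lattice economy, in such a way that the one-period effect cancels exactly on a long range of wealth.

Fix $\beta\in(\alpha,2)$ and put $p=K^{-\beta}$. Let $m$ be a large integer, $\eta=\exp(-m^{3/2})$ and $R=K^{m+1}$. In this proof $c$ denotes a small positive constant, and $\Xi$ denotes any quantity bounded by $\exp(Cm\log m)$. Both may change from line to line. Note that $\Xi\eta$ tends to zero faster than every power of $1/R$.

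For signed measures $\kappa$ and $f$, let $T_\kappa f$ be the image of $\kappa\otimes f$ under $(a,b,x)\mapsto ax+b$. We write shock laws as $\kappa+\delta_0\otimes\sigma$, where $\kappa$ is the part on $\{a>0\}$. When $\kappa$ has mass less than one, the stationary law solves $f=T_\kappa f+\sigma$ and equals $\sum_{j\ge0}T_\kappa^j\sigma$.

**Step 1: the first economy.** Let $\kappa_0=p\,\delta_{(K,0)}$, and define the probability measure
$$f_0=c_0\Big[\sum_{N\ge0}K^{-N\beta}\delta_{K^N}+\frac{\min(1,x^{-\beta-1})}{\log K}\,dx\Big].$$
Its normalizing constant satisfies
$$\frac1{c_0}=\frac1{1-p}+\frac{1+1/\beta}{\log K}<\frac{3K}{K-1}.$$
The measure $\sigma_0=f_0-T_{\kappa_0}f_0$ is nonnegative and supported in $[0,K]$. It has mass $1-p$ and an atom of size $c_0$ at $1$.

Let $\omega$ be the uniform law on the rectangle $[1/K,K]\times[0,1]$, and let $\omega_0$ be the uniform law on $[0,K+1]$. The first economy is given by
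$$\kappa=\kappa_0+\eta\omega,\qquad\sigma=\Big(1-\frac{2\eta}{1-p}\Big)\sigma_0+\eta\omega_0 .$$
Comparing the two series shows that its stationary law satisfies $f\ge f_0/2$.

We use two norms, the second for absolutely continuous measures:
$$N_1(h)=\int(1+x)^\alpha|h|(dx),\qquad N_2(h)^2=\int(1+x)^{\beta+1}h(x)^2\,dx .$$
By a change of variables, $T_{\kappa_0}$ has operator norm at most $K^{\alpha-\beta}$ for $N_1$, and at most $K^{-\beta/2}$ for $N_2$. The maps $x\mapsto ax+b$, with $(a,b)$ in the rectangle, act with uniformly bounded norms. Hence, for large $m$ and in both norms,
$$\|(I-T_{\tilde\kappa})^{-1}\|\le C\qquad\text{whenever }\ 0\le\tilde\kappa-\kappa_0\le2\eta\omega. \tag{16}$$
The difference $f_1=f-f_0$ solves $(I-T_\kappa)f_1=\sigma-\sigma_0+\eta T_\omega f_0$. Therefore $N_1(f_1)\le C\eta$.

**Step 2: a family of perturbations.** From here on, identities between functions hold almost everywhere. For bounded $\ell$ supported in $[-1,1]$, put
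$$(\ell\star f)(y)=\int x^\beta\,\ell(y-\log_Kx)\,f(dx).$$
The image of $a^{-\beta-1}\ell(\log_Ka)\,da\otimes f$ under multiplication has density $x^{-\beta-1}(\ell\star f)(\log_Kx)$. For $y\ge1$,
$$(\ell\star f_0)(y)=c_0\Big[\sum_{N\in\mathbb Z}\ell(y-N)+\int\ell\Big],\qquad|(\ell\star f_1)(y)|\le C\eta K^{(\beta-\alpha)y}\|\ell\|_\infty. \tag{17}$$
We also need the rule
$$\partial_x^k\big[x^{-\beta-1}u(\log_Kx)\big]=x^{-\beta-1-k}(\mathcal D_ku)(\log_Kx),\qquad\mathcal D_k=\prod_{i=1}^k\Big(\frac{\partial_y}{\log K}-\beta-i\Big).$$

Let $\psi$ be the probability density proportional to $\exp(-1/(b(1-b)))$ on $(0,1)$. It satisfies the standard bound $\|\psi^{(j)}\|_\infty\le C^{j+1}(j!)^2$. The function $\zeta=\psi*1_{[-1,0]}$ satisfies the same bound, is supported in $[-1,1]$, and has $\sum_N\zeta(y-N)=1$.

Take any bounded $1$-periodic functions $Z=(Z_0,\dots,Z_m)$. Let $u_k$ be the periodic solution of
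$$\mathcal D_ku_k=c_0^{-1}\Big(Z_k-\frac12\int_0^1Z_k\Big),$$
and set $\ell_k=\zeta u_k$.

On bounded periodic functions, the $i$-th factor of $\mathcal D_k$ has the inverse
$$z\mapsto-\log K\int_0^\infty K^{-(\beta+i)v}z(\cdot+v)\,dv .$$
This inverse has norm at most $1$, and its composition with $\partial_y$ has norm at most $2\log K$. Thus $u_k$ and its first $k$ weak derivatives are bounded by $C^{k+1}\|Z_k\|_\infty$. By (17), $\ell_k\star f_0=c_0(u_k+\int_0^1u_k)$ on $[1,\infty)$. Using Leibniz's rule, and applying $\mathcal D_k$ to this identity, we get
$$\|\ell_k\|_\infty+\|\mathcal D_k\ell_k\|_\infty\le\Xi\|Z_k\|_\infty,\qquad(\mathcal D_k\ell_k)\star f_0=Z_k\ \text{ on }[1,\infty). \tag{18}$$

Define a signed measure on the rectangle by
$$\gamma(da,db)=\sum_{k=0}^ma^{-\beta-1}\ell_k(\log_Ka)\,\psi^{(k)}(b)\,da\,db .$$
Integrating by parts in $b$, we find that on $(K+1,\infty)$ the measure $T_\gamma f$ has density $\Gamma*\psi$. Here, for $x\ge K$,
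$$\Gamma(x)=x^{-\beta-1}(\Sigma Z+\mathcal EZ)(\log_Kx),$$
$$\Sigma Z(y)=\sum_{k=0}^mK^{-ky}Z_k(y),\qquad\mathcal EZ(y)=\sum_{k=0}^mK^{-ky}\big((\mathcal D_k\ell_k)\star f_1\big)(y).$$
Both $\Sigma$ and $\mathcal E$ are linear in $Z$.

**Step 3: cancellation below $R$.** Put $W_k=K^{mk-k^2/2}$ and $\|Z\|=\max_k\|Z_k\|_\infty/W_k$. We have $W_kK^{-ky}\le K^{(m-y)_+^2/2}$. By (17) and (18), for $y\ge1$,
$$|\Sigma Z(y)|\le\Xi K^{(m-y)_+^2/2}\|Z\|,\qquad|\mathcal EZ(y)|\le\Xi\eta\,K^{(\beta-\alpha)y}K^{(m-y)_+^2/2}\|Z\|. \tag{19}$$

For a bounded function $e$ on $[1,m+1)$, define a periodic vector $\mathcal Ie$ by Lagrange interpolation. For $v\in[0,1)$, set
$$\sum_{k=0}^m(\mathcal Ie)_k(v)\,z^k=\sum_{l=1}^me(l+v)\prod_{\substack{1\le i\le m\\ i\ne l}}\frac{1-zK^{i+v}}{1-K^{i-l}} .$$
Substituting $z=K^{-l-v}$ shows that $\Sigma\mathcal Ie=e$ on $[1,m+1)$.

In the $l$-th product, the coefficient of $z^k$ in the numerator has modulus at most
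$$2^mK^kK^{m+(m-1)+\dots+(m-k+1)}\le C^mW_k .$$
The denominator has modulus at least $C^{-m}K^{(m-l)^2/2}$, because $|1-K^{i-l}|\ge(1-1/K)\max(1,K^{i-l})$. By (19), $|\mathcal EZ(l+v)|\le\Xi\eta K^{(m-l)^2/2}\|Z\|$. The factors $K^{(m-l)^2/2}$ cancel, and so
$$\|\mathcal I\mathcal EZ\|\le\Xi\eta\|Z\|.$$

Define the periodic vector $Z^0$ by
$$\sum_{k=0}^mZ_k^0(v)z^k=\prod_{i=1}^m(1-zK^{i+v}),\qquad v\in[0,1).$$
Then $\|Z^0\|\le C^m$ and $\Sigma Z^0(y)=\prod_{i=1}^m(1-K^{i-\lfloor y\rfloor})$. This function vanishes on $[1,m+1)$. On $[m+1,\infty)$ it lies between $\prod_{j\ge1}(1-K^{-j})>0$ and $1$.

We now choose $Z=(I+\mathcal I\mathcal E)^{-1}Z^0$, which exists by the Neumann series. It satisfies $\|Z-Z^0\|\le\Xi\eta$, and $\Sigma Z+\mathcal EZ=\Sigma Z^0=0$ on $[1,m+1)$. Together with (19), this gives
$$\Gamma=0\ \text{ on }[K,R),\qquad\big|\Gamma(x)-x^{-\beta-1}\Sigma Z^0(\log_Kx)\big|\le\Xi\eta\,x^{-\alpha-1}\ \text{ for }x\ge R .$$

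Let $h_-$ and $h_+$ be the restrictions of $T_\gamma f$ to $[0,K+1]$ and to $(K+1,\infty)$. Then $h_+=(\Gamma1_{[R,\infty)})*\psi$. Since $1<\alpha<\beta<2\alpha$, the error term is negligible in each of the following estimates:
$$\int|h_+|\le CR^{-\beta},\qquad N_2(h_+)\le CR^{-\beta/2},\qquad\int xh_+(x)\,dx\ge cR^{1-\beta}. \tag{20}$$
As $W_k\le K^{m^2/2}$, the density of $\gamma$ is bounded by $\Xi K^{m^2/2}$. The same bound holds for the density of $h_-$, which equals $\iint\gamma(a,x-ax')\,da\,f(dx')$.

**Step 4: the second economy.** For $0<\theta\le\eta^2K^{-m^2/2}$, set
$$\kappa'=\kappa+\theta\gamma,\qquad\sigma'=\sigma-\theta h_--\theta\Big(\int h_+\Big)\omega_0 .$$
The added densities are $o(\eta)$, so they are dominated by the components $\eta\omega$ and $\eta\omega_0$. The total mass is unchanged, because $\gamma$ and $T_\gamma f$ have the same mass. So $(\kappa',\sigma')$ defines a shock law, and (16) applies to $\kappa'$.

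In both economies $A\le K$ and $B\le K+1$. For large $m$, both also satisfy
$$\mathbb EA=K^{1-\beta}+O(\eta)<\rho,\qquad\mathbb EA^\alpha=K^{\alpha-\beta}+O(\eta)<1,\qquad\mathbb EB\ge c_0-O(\eta)>\frac{K-1}{3K}.$$
Multiplying $B$ by $3K/(K-1)$ places both shock laws in $\mathcal N_\alpha$. This rescaling changes neither the Gini indices nor the divergences, so we keep the present units.

The stationary law $f'$ of the second economy satisfies
$$(I-T_{\kappa'})(f'-f)=\theta\Big[h_+-\Big(\int h_+\Big)\omega_0\Big]. \tag{21}$$
By (16) and (20), $f'-f$ is absolutely continuous, with $N_2(f'-f)\le C\theta R^{-\beta/2}$. Since $f\ge f_0/2\ge c(1+x)^{-\beta-1}dx$, it follows that
$$\chi^2(f',f)\le C\theta^2R^{-\beta}. \tag{22}$$
Now integrate $x$ against (21). As $f'-f$ has mass zero, the left side gives $(1-\int a\,d\kappa')(\mu'-\mu)$. By (20),
$$\mu'-\mu\ge c\,\theta R^{1-\beta}. \tag{23}$$

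**Step 5: conclusion.** Fix $\varepsilon\in(0,1)$, and take
$$m=\big\lfloor(1-\varepsilon)\sqrt{\log n/\log K}\big\rfloor,\qquad\theta=c_1R^{\beta/2}n^{-1/2}.$$
This $\theta$ is admissible for large $n$, because $K^{m^2/2}\le n^{(1-\varepsilon)^2/2}$, while $R$ and $1/\eta$ are $n^{o(1)}$. For a small constant $c_1$, (22) gives $\chi^2(f',f)\le1/(2n)$. The Kullback–Leibler divergence between the laws of the two samples is then at most $1/2$. By Pinsker's inequality, so is their total variation distance.

The means $\mu$ and $\mu'$ lie in $[c,C]$, and $\xi\ge c$ because $f\ge f_0/2$. Moreover,
$$|\xi'-\xi|\le(\mu+\mu')\sup|F'-F|\le Cn^{-1/2}.$$
By (23), for large $n$,
$$g'-g=\frac{\xi(\mu'-\mu)}{\mu\mu'}+\frac{\xi-\xi'}{\mu'}\ge c\,n^{-1/2}R^{1-\beta/2}.$$
Le Cam's two-point inequality gives $\mathcal R_n\ge(g'-g)/4$. Hence
$$\liminf_{n\to\infty}\frac{\log(\sqrt n\,\mathcal R_n)}{\sqrt{\log n}}\ge(1-\varepsilon)\Big(1-\frac\beta2\Big)\sqrt{\log K}.$$
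Letting $\varepsilon\downarrow0$ and $\beta\downarrow\alpha$ completes the proof. ∎

### Proof of Theorem 5

Take $F\in\mathcal P$, and let $w=(w_i)$ be the vector of transforms of (6) given $J_0=i$. Define $\tau$, $A_*$ and $B_*$ as in the proof of Theorem 2. The bound (13) holds with $LM$ in place of $M$, and the strong Markov property gives
$$w_i(t)=\mathbb E_i\frac{1-e^{-tB_*}}t+\mathbb E_i\big[A_*e^{-tB_*}w_{J_\tau}(A_*t);\tau<\infty\big].$$
Expand the exponentials as before. The zeroth-order operator is now a $d\times d$ matrix $V_0$ of measures on $(\lambda,\lambda K]$.

The entries of $V_0$ commute, so we can multiply the expansion of $(I-V_0)w$ by the adjugate of $I-V_0$. Write $\det(I-V_0)=I-S$ and $\Lambda=(\lambda K)^d$. Then $S$ is a scalar measure on $[\lambda,\Lambda]$ with $|S|\le C$. The adjugate is supported in $[1,(\lambda K)^{d-1}]$, and moving it past $t^k$ multiplies its total variation by at most $\Lambda^k$. So the hypothesis of Lemma 7 holds.

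We next bound $|p_m|$ from below. The mass of $I-S_k$ is $\det(I-H_k)$, where
$$(H_k)_{il}=\mathbb E_i[A_*^{1-k};\tau<\infty,J_\tau=l]\le\lambda^{-k}(H_0)_{il}.$$
Restarting the stopping rule produces a strictly increasing sequence of times. The row sums of $\sum_{j\ge0}H_0^j$ are therefore at most
$$\max_i\sum_{j\ge0}\mathbb E_i\Pi_j\le\frac L{1-\rho}.$$
It follows that $H_0$ has spectral radius at most $1-(1-\rho)/L$, and
$$|p_m|\ge\Big(\frac{1-\rho}L\Big)^d\prod_{k\ge1}(1-\lambda^{-k})^{d+1}.$$
The transform $u$ of $F$ is a convex combination of the $w_i$, so it is driven by $w$.

Now let $F\in\mathcal P_\alpha$ and $F'\in\mathcal P$ satisfy $D(F,F')\le\epsilon$. Denote their transforms by $u,u'$ and their filters by $P_m,P_m'$. As in (12), each filter has norm at most $C^m\Theta^{m^2/2}$ for $\|\cdot\|_m$. Apply Lemma 7 to each transform with its own filter, and then apply the other filter. This gives
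$$\big|P_mP_m'(u-u')(t)-p_mp_m'(\mu-\mu')\big|\le C^m\Theta^{m^2}t^m .$$

The bound (7) holds for $F$, because $\mathbb E\Pi_j^s\le L\rho^{j(\alpha-s)/(\alpha-1)}$. We thus obtain (15) for $|\mu-\mu'|$, with $\Theta^2$ in place of $\Theta$. As $\lambda\downarrow1$, $\Theta^2$ tends to $K^{2d}$, so the bound of Theorem 2 holds with $K^{2d}$ in place of $K$.

The fitted law is within $2D(F_n,F)+1/n$ of $F$, and the risk bound follows as in Theorem 3. Finally, $\mathcal P_\alpha$ contains $F_\nu$ for every $\nu\in\mathcal N_\alpha$, so Theorem 4 supplies the lower bound. ∎
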